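\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\HH}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\GG}{\mathbb G^*_w}
\newcommand{\TT}{\mathbb T^*_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
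\DeclareMathOperator{\dist}{dist}

\title[Large deviations of sparse random uniform hypergraphs]{Large deviations for the local structure and the spectrum of sparse random uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random hypergraphs; Local weak convergence; Large deviations; Spectral measure}

\begin{document}

\begin{abstract}
Fix $1\le r\le k-1$, and let $H_n$ be the random $k$-uniform hypergraph on $n$ vertices with hyperedge probability $p$, where $\binom{n-r}{k-r}p\to\lambda\in(0,\infty)$. Adhikari and Parui showed that the $r$-set weighted line graph of $H_n$ converges locally, almost surely, to the $(\binom kr-1)$-block Galton--Watson measure. We strengthen this law of large numbers to a full large deviation principle in the local weak topology, at speed $\binom nr$. The rate function is given by a variational formula and vanishes only at the Galton--Watson measure. The case $k=2$ is due to Bordenave and Caputo, and the case $r=k-1$ is the Linial--Meshulam complex.

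For $r\ge2$ the formula involves hidden labels on the sets of fewer than $r$ vertices, and these cannot be dispensed with. Among the degree laws of finite positive mean for which the formula known from graphs is finite, we determine exactly those for which it remains correct. It follows from the same analysis that the rate function determines $(k,r,\lambda)$, although the local limit depends only on $\binom kr$ and $\lambda$. We also obtain a large deviation principle for the empirical spectral measure of the $r$-set adjacency matrix.
\end{abstract}

\maketitle

\section{Introduction}

Seen from a typical vertex, an Erd\H os--R\'enyi graph of bounded mean degree looks like a Poisson Galton--Watson tree. Local weak convergence, developed by Benjamini and Schramm \cite{BS} and by Aldous and Steele \cite{AS}, makes this precise, and it implies convergence of the eigenvalue distribution \cite{BL,Bor}. In higher dimensions, Linial and Peled \cite{LP} used the local limit of the Linial--Meshulam complex to study its homology. Adhikari, Kumar and Saha \cite{AKS} proved almost sure convergence of its line graph and of its spectrum.

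Adhikari and Parui \cite{AP} placed these models in one family. The $r$-set line graph $G_r(H)$ of a $k$-uniform hypergraph $H$ has the $r$-sets as its vertices, and joins two of them when a hyperedge contains both. Let $U_r(H)$ be the law of this graph rooted at a uniform $r$-set. Their main theorem \cite[Theorem 3.3]{AP} concerns the binomial random hypergraph $H_n$ in which an $r$-set lies in $\lambda$ hyperedges on average. It states that $U_r(H_n)$ converges almost surely to the $d$-block Galton--Watson measure $\nu_{d,\lambda}$, where $d=\binom kr-1$.

These results are laws of large numbers. For graphs much more is known: Bordenave and Caputo \cite{BC} found the exponential rate of the probability that the local structure is close to any prescribed measure. Their large deviation principle has been extended to marked graphs \cite{DA,BOPR,RY} and to stochastic block models \cite{SBM}. For random complexes there are normal approximations for local statistics \cite{KTY}, and upper tail estimates for subcomplex counts and Betti numbers \cite{SO}. We have found no large deviation principle for $U_r(H_n)$ with $r\ge2$ in the literature.

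In this work we prove such a principle for all fixed $1\le r\le k-1$ and $\lambda>0$ (Theorem \ref{main}). It contains the theorem of \cite{AP}, with a failure probability $e^{-\Omega(n^r)}$ whose order is optimal (Corollary \ref{cor:as}). It also gives a large deviation principle for the spectrum (Theorem \ref{spec}).

The case $r\ge2$ differs from that of graphs in an essential way. When $r=1$ the vertices of the line graph are exchangeable, and hypergraphs with prescribed neighbourhoods can be counted with a configuration model. When $r\ge2$ the count depends on where the neighbourhoods are placed. For example, $r$-sets of large degree are cheaper to produce if they lie inside a common subset of $[n]$. The rate function therefore combines an entropy of Bordenave--Caputo type with an optimization over dense limit objects, as in the work of Chatterjee and Varadhan \cite{CV}. For the degree distribution, Theorem \ref{degree} gives a necessary and sufficient condition for the constant object to be optimal, when its cost is finite. This is an analogue of the phase diagram found by Lubetzky and Zhao \cite{LZ} for dense graphs.

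Several ideas in the proof come from earlier work. Encoding neighbourhoods by colours on half-edges is the idea of \cite{BC}. In place of the configuration model we count matchings in an auxiliary hypergraph through the entropy of a fractional matching, in the manner of Cuckler and Kahn \cite{CK} and of Kwan, Safavi and Wang \cite{KSW}. The upper estimate is a weighted form of the argument of Radhakrishnan \cite{Rad}, Linial and Luria \cite{LL} and Luria \cite{Lur}. The lower estimate uses a random greedy matching, as in \cite{Spe,KSW}. We prove both in the form we need. The dense limit object is extracted with the Aldous--Hoover theorem, following the point of view of \cite{Aus,DJ}.

Section \ref{se:prelim} contains the definitions, and Section \ref{se:main} states the results. Section \ref{se:col} proves matching upper and lower bounds for hypergraphs with finitely many colours. Theorem \ref{main} is deduced from them in Section \ref{se:proof}. Sections \ref{se:deg} and \ref{se:spec} treat the degree distribution and the spectrum.

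\section{Preliminaries}\label{se:prelim}

Throughout, $1\le r\le k-1$ and $\lambda>0$ are fixed. We write $e^{(r)}$ for the family of $r$-subsets of a set $e$, and put
\[
N=\binom nr,\qquad \Delta=\binom{n-r}{k-r},\qquad D=\binom kr,\qquad d=D-1 .
\]
Then $\binom nk=N\Delta/D$, and two distinct $r$-sets lie in $O(\Delta/n)$ common $k$-sets.

\subsection{Random hypergraphs and block systems}
In the random hypergraph $H(n,k,p)$, the $k$-subsets of $[n]$ are hyperedges independently with probability $p$.

A \emph{block system} is a set of vertices with a family of distinct $D$-subsets, called \emph{blocks}, such that each vertex $v$ lies in a finite number $\deg v$ of blocks. Its \emph{graph} joins two vertices when some block contains both, with weight equal to the number of such blocks. A $k$-uniform hypergraph $H$ on $[n]$ defines the block system on $[n]^{(r)}$ with blocks $e^{(r)}$, $e\in H$. The graph of this system is the \emph{$r$-set weighted line graph} $G_r(H)$.

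A \emph{cycle} of length $j\ge2$ consists of distinct vertices $v_1,\dots,v_j$ and distinct blocks $b_1,\dots,b_j$ with $v_i,v_{i+1}\in b_i$, indices being taken modulo $j$. A \emph{block tree} is the graph of a connected block system without cycles. Its weights equal $1$, and its $D$-cliques are exactly its blocks.

\subsection{The local topology}
Let $\GG$ be the set of isomorphism classes of connected, locally finite rooted graphs with positive integer weights. Let $(G,o)_R$ be the weighted graph induced on the ball of radius $R$ around $o$. A sequence converges in $\GG$ if, for each $R$, its balls of radius $R$ are eventually constant. This makes $\GG$ a Polish space. Spaces $\cP(\cdot)$ of probability measures carry the weak topology. We put
\[
U_r(H)=\frac1N\sum_{S\in[n]^{(r)}}\delta_{(G_r(H),S)}\in\cP(\GG),
\]
where only the component of the root is kept. Let $\TT\subset\GG$ be the set of rooted block trees. A rooted graph belongs to $\TT$ if and only if all its balls around the root do.

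The \emph{$d$-block Galton--Watson measure} $\nu_{d,\lambda}$ is the law of the rooted block tree in which each vertex independently starts a $\Poi(\lambda)$ number of blocks, each with $d$ new vertices.

\subsection{Entropy and large deviations}
We write $\Ent$ for Shannon entropy and $\KL(\cdot\|\cdot)$ for relative entropy, with $0\log0=0$. For $\sigma\in\N_0^j$ let $|\sigma|$ be the sum of its coordinates. The \emph{mean} of a law $\alpha$ on $\N_0^j$ is $\kappa=\sum_\sigma|\sigma|\alpha(\sigma)$. If it is finite, comparison with the law $\mathrm{Geo}(\sigma)=2^{-j-|\sigma|}$ gives
\begin{equation}\label{eq:geo}
\Ent(\alpha)=(j+\kappa)\log2-\KL(\alpha\|\mathrm{Geo}).
\end{equation}
Thus the entropy is finite, and it is upper semicontinuous along sequences that converge weakly together with their means.

Random elements $X_n$ satisfy the \emph{large deviation principle} (LDP) at speed $N$ with good rate function $I\ge0$ if the sets $\{I\le t\}$ are compact and, for all Borel sets $A$,
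\[
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac1N\log\P(X_n\in A)\le\limsup_{n\to\infty}\frac1N\log\P(X_n\in A)\le-\inf_{\overline A}I .
\]
We use the following form of H\"older's inequality twice.

\begin{fact}[Finner \cite{Fin}]\label{finner}
Let $f_1,\dots,f_m$ be nonnegative functions of finitely many independent random variables. If each variable enters at most $q$ of the functions, then $\E\prod_if_i\le\prod_i(\E f_i^q)^{1/q}$.
\end{fact}

\subsection{Coloured hypergraphs and profiles}\label{se:profile}
Let $\Theta$ be a finite set of \emph{colours}. Let $\cR\subseteq\Theta^{[k]^{(r)}}$ be a nonempty set of \emph{patterns}, invariant under the permutations of $[k]$. Any bijection from $[k]$ to a $k$-set $e$ carries $\cR$ to the same set $\cR_e\subseteq\Theta^{e^{(r)}}$. A \emph{coloured hypergraph} $\HH$ is a hypergraph $H$ with a choice of $\theta\in\cR_e$ for each $e\in H$. We regard $\HH$ as a set of pairs $(e,\theta)$. The \emph{star} $\sigma_S\in\N_0^\Theta$ of an $r$-set $S$ and the \emph{empirical star measure} are
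\[
\sigma_S(a)=|\{(e,\theta)\in\HH: S\subset e,\ \theta_S=a\}|,\qquad \cL(\HH)=\frac1N\sum_S\delta_{\sigma_S}.
\]
For measures on stars we use the norm $\|\alpha-\alpha'\|=\sum_\sigma(1+|\sigma|)\,|\alpha(\sigma)-\alpha'(\sigma)|$.

Let $\xi_T$, for finite $T\subset\N$, be independent and uniform on $[0,1]$. The variables with $1\le|T|\le r-1$ are called the \emph{hidden labels}. For a finite set $e$, let $\xi^e$ be the family of hidden labels $\xi_T$ with $T\subseteq e$. If $r=1$ there are no hidden labels.

\begin{df}
A \emph{profile} $(W,M)$ consists of two measurable functions:
\begin{itemize}
\item a law $W=W(\xi^{[r]})\in\cP(\N_0^\Theta)$, invariant under the permutations of $[r]$;
\item numbers $M_\theta=M(\xi^{[k]},\theta)\in[0,\infty)$, $\theta\in\cR$, invariant under the permutations of $[k]$ acting on both arguments.
\end{itemize}
The vector $w(a)=\sum_\sigma\sigma(a)W(\sigma)$ is required to be integrable and to satisfy
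\begin{equation}\label{eq:balance}
w(a)=\E\Big[\sum_{\theta:\,\theta_{[r]}=a}M_\theta\ \Big|\ \xi^{[r]}\Big]\quad\text{almost surely, for all }a\in\Theta .
\end{equation}
With $\Poi(w)=\bigotimes_a\Poi(w(a))$, the \emph{cost} of the profile is
\[
\cE(W,M)=\E\KL\big(W\|\Poi(w)\big)+\frac1D\Big(\lambda+\E\sum_{\theta\in\cR}\Big(M_\theta\log\frac{M_\theta}\lambda-M_\theta\Big)\Big).
\]
For $\alpha\in\cP(\N_0^\Theta)$ we put
\begin{equation}\label{eq:J}
J(\alpha)=\inf\{\cE(W,M):(W,M)\text{ is a profile with }\E W=\alpha\}.
\end{equation}
\end{df}

Here $\inf\emptyset=\infty$, so $J(\alpha)=\infty$ when $\alpha$ has infinite mean. By invariance, $W_S=W(\xi^S)$, its mean vector $w_S$, and $M_{e,\theta}=M(\xi^e,\theta)$ are well defined for every $r$-set $S$, $k$-set $e$ and $\theta\in\cR_e$. Informally, $W_S$ is the law of the star of $S$, and $M_{e,\theta}/\Delta$ is the probability that $(e,\theta)$ is present.

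\subsection{The canonical colouring}
Fix $h\ge1$. For a block $b$ of a block system and $v\in b$, put $t_0(v,b)=\bullet$ and define recursively
\begin{align}
s_j(v,b)&=\ms{t_j(u,b):u\in b,\ u\ne v},\label{eq:s}\\
t_{j+1}(v,b)&=\begin{cases}\ms{s_j(v,b'):b'\ni v,\ b'\ne b}&\text{if }\deg v\le h,\\ *&\text{if }\deg v>h.\end{cases}\label{eq:t}
\end{align}
Double braces denote multisets, and $\bullet$ and $*$ are symbols. The \emph{canonical colour} of $(v,b)$ is $(t_j(v,b),s_j(v,b))_{0\le j\le h}$. It belongs to the finite set $\Theta_h=\prod_{j=0}^h(\mathsf T_j\times\mathsf S_j)$. Here $\mathsf T_0=\{\bullet\}$, the set $\mathsf S_j$ consists of the multisets of $d$ elements of $\mathsf T_j$, and $\mathsf T_{j+1}$ consists of $*$ and the multisets of fewer than $h$ elements of $\mathsf S_j$.

Relation \eqref{eq:s} involves only the colours within one block. Let $\cR_h$ be the set of patterns that satisfy it for all $j\le h$. Relation \eqref{eq:t} involves only the colours at one vertex. A star is \emph{consistent} if its colours satisfy it for all $j<h$. We use the following notation.
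\begin{itemize}
\item $J_h$ is the function \eqref{eq:J} for $(\Theta_h,\cR_h)$.
\item $\sigma^h_v$ is the star of $v$ in the canonical colouring.
\item $\cL_h(H)$ is the empirical star measure of the canonical colouring of $H$.
\item $\alpha_h(\rho)$ is the law of $\sigma^h_o$ under a measure $\rho$ with $\rho(\TT)=1$.
\end{itemize}

\begin{lem}\label{lem:ball}
Let $v$ be a vertex of a block system with graph $G$, and let $R\ge1$.
\begin{enumerate}
\item[(a)] If no vertex within distance $R$ of $v$ lies on a cycle of length at most $2R+1$, then $(G,v)_R$ is a block tree.
\item[(b)] If $(G,v)_{h+1}$ is a block tree, then its isomorphism class determines $\sigma_v^h$.
\item[(c)] For $R\le h$ there is a map $\Psi_{h,R}$ on stars with the following property. Suppose $(G,v)_R$ is a block tree. Then $\Psi_{h,R}(\sigma^h_v)=(G,v)_R$ if all vertices at distance less than $R$ from $v$ have degree at most $h$, and $\Psi_{h,R}(\sigma^h_v)$ is a fixed symbol $\dagger$ otherwise.
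\end{enumerate}
\end{lem}

\begin{proof}
In (a), the ball of radius $2R+1$ around $v$ in the vertex--block incidence graph is a tree. Indeed, an edge outside a breadth-first spanning tree would close a forbidden cycle. This gives (a).

Suppose that $(G,v)_R$ is a block tree and $\dist(u,v)<R$. Each block of the system through $u$ is a $D$-clique of the ball. Conversely, a $D$-clique through $u$ shares an edge with such a block, and hence equals it. So the ball determines the blocks through $u$. Now (b) follows, because $\sigma_v^h$ depends only on the blocks through the vertices within distance $h$ of $v$.

For (c), the multiset $\ms{s_{R-1}(v,b):b\ni v}$ contains $*$ at some level exactly when a vertex at distance $1,\dots,R-1$ has degree above $h$. Otherwise it is the nested list of the descendants of $v$ down to generation $R$. Both this multiset and $\deg v$ can be read from $\sigma_v^h$.
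\end{proof}

\subsection{The spectrum of adjacency matrices}
The \emph{$r$-set adjacency matrix} $A^{w_r}_H$ is the $N\times N$ matrix of the weights of $G_r(H)$. The \emph{empirical spectral measure} of a symmetric matrix is the uniform measure on its eigenvalues, counted with multiplicity. A law on rooted graphs is \emph{unimodular} if it obeys the mass transport principle \cite{AL}. Uniformly rooted finite graphs are unimodular, and the unimodular laws form a closed set \cite[Lemma 2.2]{BC}.

\begin{fact}[{\cite[Proposition 2.2]{Bor}}]\label{fact:spec}
Under a unimodular law $\rho$ on locally finite unweighted rooted graphs, the adjacency operator is almost surely essentially self-adjoint. Its expected spectral measure $\mu_\rho$ at the root depends continuously on $\rho$, for the weak topologies.
\end{fact}

For a uniformly rooted finite graph, $\mu_\rho$ is the empirical spectral measure.

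\section{Main results}\label{se:main}

\begin{assumption}\label{assum}
The integers $1\le r\le k-1$ and the number $\lambda\in(0,\infty)$ are fixed. The hypergraph $H_n$ has law $H(n,k,p)$, where $\binom{n-r}{k-r}p\to\lambda$ as $n\to\infty$.
\end{assumption}

\begin{thm}\label{main}
Under Assumption \ref{assum}, $U_r(H_n)$ satisfies the LDP in $\cP(\GG)$ at speed $\binom nr$ with the good rate function
\[
I(\rho)=I_{k,r,\lambda}(\rho)=\begin{cases}\displaystyle\sup_{h\ge1}J_h(\alpha_h(\rho))&\text{if }\rho(\TT)=1,\\ \infty&\text{otherwise.}\end{cases}
\]
The supremum is also the limit as $h\to\infty$. Moreover, $I(\rho)=0$ if and only if $\rho=\nu_{d,\lambda}$.
\end{thm}

For $k=2$ this is the LDP of \cite[Theorem 1.8]{BC}. The first corollary sharpens \cite[Theorem 3.3]{AP}, which is not used in our proofs.

\begin{cor}\label{cor:as}
Under Assumption \ref{assum}, for every open set $O\ni\nu_{d,\lambda}$,
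\[
\limsup_{n\to\infty}\frac1{\binom nr}\log\P(U_r(H_n)\notin O)\le-\inf_{\rho\notin O}I(\rho)<0 .
\]
In particular, $U_r(H_n)\to\nu_{d,\lambda}$ almost surely, under any coupling of the $H_n$.
\end{cor}

The speed is optimal, since $H_n$ is empty with probability $e^{-(\lambda/D+o(1))N}$. The line graph of the $j$-dimensional Linial--Meshulam complex $Y_j(n,p)$ is $G_j(H(n,j+1,p))$, so the following is a special case of Theorem \ref{main}.

\begin{cor}
Fix $j\ge1$, and let $np\to\lambda\in(0,\infty)$. The empirical neighbourhood distribution of the line graph of $Y_j(n,p)$ satisfies the LDP at speed $\binom nj$ with good rate function $I_{j+1,j,\lambda}$.
\end{cor}

The next result shows when the hidden labels matter for the degree distribution $\cL_0(H)=\frac1N\sum_S\delta_{\deg S}$. Let $J_0$ be the function \eqref{eq:J} for a single colour, and put $\phi_b(x)=x\log(x/b)-x+b$. If $\alpha\in\cP(\N_0)$ has finite mean $\kappa$, the constant profile $W=\alpha$, $M=\kappa$ has cost
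\[
J^\circ(\alpha)=\KL(\alpha\|\Poi(\kappa))+\tfrac1D\phi_\lambda(\kappa).
\]
For $r=1$ there is no other profile with $\E W=\alpha$, so $J_0(\alpha)=J^\circ(\alpha)$. For $k=2$ this is the formula of \cite[Corollary 1.10]{BC}.

\begin{thm}\label{degree}
Under Assumption \ref{assum}, $\cL_0(H_n)$ satisfies the LDP in $\cP(\N_0)$ at speed $\binom nr$ with good rate function $J_0$. Suppose that $r\ge2$, and put $c=1-1/\binom{k-1}{r-1}$. Let $\alpha$ have mean $\kappa\in(0,\infty)$, with $J^\circ(\alpha)<\infty$. Then $J_0(\alpha)=J^\circ(\alpha)$ if and only if
\begin{equation}\label{eq:crit}
\log\sum_{j\ge0}\alpha(j)e^{sj}\le c\kappa\,(e^{s/c}-1)\quad\text{for all }s\in\R .
\end{equation}
Otherwise $J_0(\alpha)<J^\circ(\alpha)$.
\end{thm}

Since $e^s-1\le c(e^{s/c}-1)$, condition \eqref{eq:crit} holds for Poisson laws, binomial laws and point masses. It fails for geometric laws (take $s$ large), and for laws of finite variance larger than $\kappa/c$ (let $s\uparrow0$).

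For $k\ge3$, the choices $r=1$ and $r=k-1$ give the same local limit. Their large deviations are different, even when each is measured at its own speed.

\begin{cor}\label{cor:det}
If $I_{k,r,\lambda}=I_{k',r',\lambda'}$, then $(k,r,\lambda)=(k',r',\lambda')$.
\end{cor}

Our last result strengthens \cite[Theorem 3.5]{AP}.

\begin{thm}\label{spec}
Under Assumption \ref{assum}, the empirical spectral measure of $A_{H_n}^{w_r}$ satisfies the LDP in $\cP(\R)$ at speed $\binom nr$ with the good rate function
\[
\mu\mapsto\inf\{I(\rho):\rho\text{ is unimodular},\ \rho(\TT)=1,\ \mu_\rho=\mu\}.
\]
This function vanishes only at $\mu_{\nu_{d,\lambda}}$.
\end{thm}

\section{Large deviations of coloured uniform hypergraphs}\label{se:col}

Assumption \ref{assum} is in force from now on. In this section we fix $(\Theta,\cR)$ and a law $\alpha\in\cP(\N_0^\Theta)$ of finite mean $\kappa$. A coloured hypergraph with $m$ hyperedges receives the weight $P(\HH)=p^m(1-p)^{\binom nk-m}$. The sum of all weights is $(1-p+p|\cR|)^{\binom nk}\le e^{C_0N}$, for a constant $C_0$. Put
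\[
Z_n(\alpha,\eps)=\sum_{\HH:\ \|\cL(\HH)-\alpha\|<\eps}P(\HH).
\]

\begin{prop}[Upper bound]\label{upper}
$\displaystyle\lim_{\eps\to0}\limsup_{n\to\infty}\frac1N\log Z_n(\alpha,\eps)\le-J(\alpha)$.
\end{prop}

\begin{prop}[Lower bound]\label{lower}
$\displaystyle\liminf_{n\to\infty}\frac1N\log Z_n(\alpha,\eps)\ge-J(\alpha)$ for every $\eps>0$.
\end{prop}

We first rewrite the cost. Let $(W,M)$ be a profile with $\E W=\alpha$ for which each $M_\theta\log M_\theta$ is integrable. The last condition holds whenever the cost is finite. Given the hidden labels, let the stars $\chi_S$ be independent with laws $W_S$. Define
\begin{equation}\label{eq:z}
z_{e,\theta}=\frac{M_{e,\theta}}{\prod_{S\in e^{(r)}}w_S(\theta_S)},\qquad \bar y_{e,\theta}=z_{e,\theta}\prod_{S\in e^{(r)}}\chi_S(\theta_S).
\end{equation}
Where the denominator vanishes, $M_{e,\theta}=0$ almost surely by \eqref{eq:balance}, and we put $z_{e,\theta}=0$. We omit the index $e$ when $e=[k]$. Note that $\E[\bar y_\theta\mid\xi^{[k]}]=M_\theta$ and $\E\sum_\theta M_\theta=\kappa$.

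By \eqref{eq:balance} and Jensen's inequality, $w(a)\log w(a)$ is integrable. By \eqref{eq:balance} again, $M_\theta\log z_\theta$ is integrable and
\[
\E\sum_\theta M_\theta\log z_\theta=\E\sum_\theta M_\theta\log M_\theta-D\,\E\sum_aw(a)\log w(a).
\]
Also $\E\Ent(W)\le\Ent(\alpha)<\infty$. Expanding the relative entropy in the cost, we get
\begin{equation}\label{eq:cost}
\cE(W,M)=-\E\Ent(W)+\E\sum_a\log\chi_{[r]}(a)!+\frac1D\E\sum_\theta M_\theta\log\frac{z_\theta}\lambda+\frac{d\kappa+\lambda}D .
\end{equation}

Both proofs use an auxiliary $D$-uniform hypergraph, attached to a family of stars $\chi=(\chi_S)_{S\in[n]^{(r)}}$. Its vertices are the \emph{slots} $(S,a,i)$ with $1\le i\le\chi_S(a)$. Its edges are the \emph{links}, where a link \emph{over} $(e,\theta)$, $\theta\in\cR_e$, is a set of slots of the form $\{(S,\theta_S,i_S):S\in e^{(r)}\}$. There are $\prod_{S\in e^{(r)}}\chi_S(\theta_S)$ links over $(e,\theta)$. A coloured hypergraph with stars $\chi$ lifts to a perfect matching of the slots in exactly $\prod_{S,a}\chi_S(a)!$ ways.

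\subsection{The upper bound}
Put $\Gamma(\beta)=\int_0^1\log(s^d+\beta)\,ds$. This function is continuous, increasing and concave on $[0,1]$, and $\Gamma(0)=-d$. The next lemma follows the proof of \cite[Theorem 3.1]{Lur}, with weights as in \cite{CK}.

\begin{lem}\label{lem:bregman}
Let $F$ be a random perfect matching in a $D$-uniform hypergraph on $Dm$ vertices, where $m\ge1$, and let $u_f=\P(f\in F)$. Call an edge $f$ \emph{bad} if two of its vertices lie in one edge of $F$, and put $\beta=\frac1m\E\sum_{f\text{ bad}}u_f$. Then
\[
\Ent(F)\le\sum_fu_f\log\frac1{u_f}+m\,\Gamma(\beta).
\]
\end{lem}

\begin{proof}
Let $f_v$ be the edge of $F$ that covers $v$. Take independent uniform marks $\tau_v\in[0,1]$, independent of $F$, and reveal the $f_v$ in decreasing order of the marks. Call $v$ \emph{first} if it has the largest mark in $f_v$. This happens exactly when no edge revealed before the turn of $v$ covers $v$.

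If $v$ is not first, then $f_v$ is already known. If $v$ is first, then $f_v$ is one of the edges through $v$ that avoid all edges revealed so far. Let $Q_v$ be their total $u$-weight. We compare the conditional law of $f_v$ with the law $u_f/Q_v$ on these edges. The chain rule and the nonnegativity of relative entropy give
\[
\Ent(F)\le\sum_v\E\Big[\one_{v\text{ first}}\log\frac{Q_v}{u_{f_v}}\Big]=\sum_fu_f\log\frac1{u_f}+\sum_v\E[\one_{v\text{ first}}\log Q_v].
\]
Condition on $F$ and on $\tau_v=t$. Then $v$ is first with probability $t^d$. An edge $f\ni v$ that is not bad meets $d$ edges of $F$ other than $f_v$. It contributes to $Q_v$ only if their $Dd$ vertices all have marks below $t$. Since $\sum_{f\ni v}u_f=1$, the mean of $Q_v$, given also that $v$ is first, is at most $t^{Dd}+\beta_v$. Here $\beta_v$ is the total weight of the bad edges through $v$. By Jensen's inequality,
\[
\sum_v\E[\one_{v\text{ first}}\log Q_v]\le\sum_v\E\int_0^1t^d\log(t^{Dd}+\beta_v)\,dt=\frac1D\sum_v\E\,\Gamma(\beta_v)\le m\,\Gamma(\beta).\qedhere
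\]
\end{proof}

\begin{fact}[{Aldous--Hoover; see \cite[Theorem 7.22]{Kal}}]\label{AH}
Let $(X_\iota)$ be random elements of a Polish space, indexed by the injections $\iota:[j]\to\N$ with $j\in\{r,k\}$. Suppose that their joint law is invariant under finite permutations of $\N$. Then there are measurable functions $f_r,f_k$ such that $(X_\iota)$ has the same joint law as the family $f_j\big((\xi_{\iota(T)})_{T\subseteq[j]}\big)$.
\end{fact}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $-j_*$ be the left side of the inequality. We may assume that it is finite. Pass to a subsequence of $n$, and choose $\eps_n\to0$, so that $Z_n=Z_n(\alpha,\eps_n)$ satisfies $\frac1N\log Z_n\to-j_*$. We construct a profile with $\E W=\alpha$ and cost at most $j_*$.

\smallskip\noindent\emph{Step 1: an inequality for finite $n$.}
Let $\HH$ have law $P(\cdot)/Z_n$ on the set $\{\|\cL(\HH)-\alpha\|<\eps_n\}$. This law is invariant under permutations of $[n]$. Let $\chi$ be the family of stars of $\HH$. The number $m$ of hyperedges is a function of $\chi$, and $m=(\kappa/D+o(1))N$ uniformly. Therefore
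\begin{align*}
\log Z_n&=\Ent(\HH)+\E\log P(\HH)\\
&=\Ent(\chi)+\Ent(\HH\mid\chi)+\E m\,\log(\lambda/\Delta)-\lambda N/D+o(N).
\end{align*}
Put $y_{e,\theta}=\Delta\,\P((e,\theta)\in\HH\mid\chi)$. Then
\begin{equation}\label{eq:finbal}
\frac1\Delta\sum_{e\supset S}\ \sum_{\theta:\,\theta_S=a}y_{e,\theta}=\chi_S(a).
\end{equation}
Condition on $\chi$, and let $F$ be a uniform lift of $\HH$. Lifting adds $\sum_{S,a}\log\chi_S(a)!$ to the entropy. A link over $(e,\theta)$ belongs to $F$ with probability $y_{e,\theta}/(\Delta\prod_S\chi_S(\theta_S))$. Apply Lemma \ref{lem:bregman} with its parameter $\beta=\beta(\chi)$, taking $\beta=0$ if $m=0$. Using \eqref{eq:finbal} and symmetry, we obtain
\begin{equation}\label{eq:fin}
j_*+o(1)\ge-\frac{\Ent(\chi)}N-\E\,\zeta(\chi_{[r]})+\frac1D\E\sum_\theta y_\theta\log\frac{y_\theta}\lambda-\frac{\E[m\Gamma(\beta)]}N+\frac\lambda D,
\end{equation}
where $\zeta(\sigma)=\sum_a\log\big(\sigma(a)^{\sigma(a)}/\sigma(a)!\big)\in[0,|\sigma|]$.

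The law of $\chi_{[r]}$ is $\E\cL(\HH)$, which tends to $\alpha$ in norm. So $\E\zeta(\chi_{[r]})\to\int\zeta\,d\alpha$, and $\Ent(\chi)/N\le\Ent(\chi_{[r]})$ is bounded by \eqref{eq:geo}. As $\Gamma\le\log2$, inequality \eqref{eq:fin} bounds $\E\sum_\theta y_\theta\log y_\theta$. Hence the variables $y_\theta$ are uniformly integrable in $n$.

Call a $k$-set \emph{crowded} if it shares more than $r$ points with some hyperedge of $\HH$. Every bad link lies over a crowded set. There are $O(m\Delta/n)$ crowded sets, so $[k]$ is crowded with probability $O(1/n)$. By uniform integrability,
\[
\E[m\beta]\le\frac ND\,\E\Big[\one_{[k]\text{ crowded}}\sum_\theta y_\theta\Big]=o(N).
\]
For each $\eta>0$ there is $C_\eta$ with $\Gamma(\beta)\le-d+\eta+C_\eta\beta$ on $[0,1]$. It follows that $-\E[m\Gamma(\beta)]/N\to d\kappa/D$.

\smallskip\noindent\emph{Step 2: an infinite array.}
Index the stars $\chi_S$ and the vectors $(y_{e,\theta})_\theta$ by injections from $[r]$ and from $[k]$. Along a further subsequence, all finite-dimensional laws converge. The limit is an exchangeable array on $\N$, with the same symmetries under reordering of an index. We denote it by the same letters and represent it as in Fact \ref{AH}. It has three properties.

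(i) \emph{Given $\xi_\emptyset$, the star $\chi_{[r]}$ has law $\alpha$.} For finite $n$ we have $\E[\cL(\HH)(\sigma)^2]\to\alpha(\sigma)^2$, and almost all pairs of $r$-sets are disjoint. So in the limit $\P(\chi_S=\chi_{S'}=\sigma)=\alpha(\sigma)^2$ for disjoint $S,S'$. These two stars are independent given $\xi_\emptyset$. Thus $\P(\chi_{[r]}=\sigma\mid\xi_\emptyset)$ has mean $\alpha(\sigma)$ and variance $0$.

(ii) \emph{For each $a\in\Theta$, almost surely,}
\[
\E\Big[\sum_{\theta:\,\theta_{[r]}=a}y_\theta\ \Big|\ \xi_T,\ T\subseteq[r]\Big]=\chi_{[r]}(a).
\]
For $e\supset[r]$ put $Y_e=\sum_{\theta:\theta_{[r]}=a}y_{e,\theta}$. Fix $k$-sets $e_1,e_2,\dots$ whose pairwise intersections equal $[r]$. For finite $n$ and fixed $\ell$, replace $e_1,\dots,e_\ell$ by independent uniform $k$-sets containing $[r]$. By symmetry, this changes the law of $(\chi_{[r]},Y_{e_1},\dots,Y_{e_\ell})$ by $O(1/n)$ in total variation. Given $\chi$, the new variables are independent with mean $\chi_{[r]}(a)$, by \eqref{eq:finbal}. Truncating them at height $L$ shows that the limit array satisfies
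\[
\E\min\Big\{1,\Big|\frac1\ell\sum_{i\le\ell}Y_{e_i}-\chi_{[r]}(a)\Big|\Big\}\le\frac L{\sqrt\ell}+2\sup_n\E_n\big[Y_{[k]}\one_{Y_{[k]}>L}\big],
\]
where $\E_n$ refers to the array on $[n]$. By uniform integrability, the averages converge in probability to $\chi_{[r]}(a)$. In the limit array the $Y_{e_i}$ are integrable, and they are i.i.d.\ given $(\xi_T)_{T\subseteq[r]}$. The law of large numbers gives (ii).

(iii) \emph{We have $\limsup_n\Ent(\chi)/N\le\Ent(\chi_{[r]}\mid\xi_T,\ T\subsetneq[r])$, where the right side refers to the limit array.} Fix $\ell\ge r$. Shearer's inequality \cite{CGFS} and symmetry give
\[
\Ent(\chi)/N\le\Ent(\chi_S:S\in[\ell]^{(r)})\big/\tbinom\ell r .
\]
By \eqref{eq:geo}, the upper limit of the right side is at most its value for the limit array. Let $\xi_T^{(b)}$ consist of the first $b$ binary digits of $\xi_T$. Revealing these digits for all $T\subseteq[\ell]$ with $|T|<r$ shows that this value is at most
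\[
O(b\,\ell^{r-1})\big/\tbinom\ell r+\Ent(\chi_{[r]}\mid\xi^{(b)}_T,\ T\subsetneq[r]).
\]
Let $\ell\to\infty$ and then $b\to\infty$. Since $\Ent(\alpha)<\infty$, the conditional entropies converge to the one in (iii).

\smallskip\noindent\emph{Step 3: the profile.}
By \eqref{eq:fin}, (iii) and Fatou's lemma, the limit array satisfies
\begin{equation}\label{eq:lim}
j_*\ge-\Ent(\chi_{[r]}\mid\xi_T,\ T\subsetneq[r])-\int\zeta\,d\alpha+\frac1D\E\sum_\theta y_\theta\log\frac{y_\theta}\lambda+\frac{d\kappa+\lambda}D .
\end{equation}
The right side is the average of the same expression computed conditionally on $\xi_\emptyset$. We may therefore freeze $\xi_\emptyset$ at a value for which \eqref{eq:lim}, (i), (ii) and the symmetries all hold.

Let $W$ be the law of $\chi_{[r]}$ given $\xi^{[r]}$, and let $M_\theta=\E[y_\theta\mid\xi^{[k]}]$. After a change on a null set, these functions have the required invariance. By (i) and (ii) they form a profile with $\E W=\alpha$. By Jensen's inequality, $M_\theta\log M_\theta$ and $\chi_{[r]}(a)\log\chi_{[r]}(a)$ are integrable.

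Given the hidden labels, the $\chi_S$ are independent with laws $W_S$. So we may define $\bar y_\theta$ by \eqref{eq:z}, and $\E\bar y_\theta=\E y_\theta$. By (ii) and the definition of $M$, we have $y_\theta=0$ almost surely on $\{\bar y_\theta=0\}$. The inequality $y\log(y/\bar y)\ge y-\bar y$ and property (ii) now give
\[
\E\sum_\theta y_\theta\log y_\theta\ge\E\sum_\theta y_\theta\log\bar y_\theta=\E\sum_\theta M_\theta\log z_\theta+D\,\E\sum_a\chi_{[r]}(a)\log\chi_{[r]}(a).
\]
Substituting this in \eqref{eq:lim} and comparing with \eqref{eq:cost}, we get $j_*\ge\cE(W,M)\ge J(\alpha)$.
\end{proof}

\subsection{The lower bound}

\begin{lem}\label{lem:greedy}
For every $\eta\in(0,1)$ there are $\gamma,C>0$, depending only on $D$ and $\eta$, with the following property. Consider a $D$-uniform hypergraph on a finite set $V$, with edge weights $u_f>0$. Suppose that $\sum_{f\ni v}u_f\le1$ for all $v$, and that $\sum_{f\ni v,v'}u_f\le\gamma$ for all $v\ne v'$. Then there is a random matching $F$ such that
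\begin{enumerate}
\item[(a)] $|\P(f\in F)-u_f|\le\eta u_f$ for all $f$;
\item[(b)] $\P(f,f'\in F)\le Cu_fu_{f'}$ for all $f\ne f'$;
\item[(c)] $\Ent(F)\ge\E\sum_{f\in F}\log(1/u_f)+\sum_fu_f-(1+\eta)|V|$.
\end{enumerate}
\end{lem}

\begin{proof}
Add edges of size one, with weights chosen so that $\sum_{f\ni v}u_f=1$ for every $v$. Put $\delta=\eta/3$. During the time interval $[0,1-\delta]$, each edge $f$ rings according to an independent Poisson process of rate $u_f(1-t)^{-|f|}$. A ringing edge is accepted if it avoids all edges accepted earlier. Let $F$ consist of the accepted edges of size $D$. Then (b) holds with $C=\delta^{-2D}$.

For $A\subseteq V$, write the probability that $A$ avoids all edges accepted by time $t$ as $(1-t)^{|A|}g_A(t)$. Then $g_A(0)=1$ and $0\le g_A\le\delta^{-|A|}$. The forward equation reads
\[
g_A'=\frac{|A|}{1-t}\,g_A-\sum_{f:\,f\cap A\ne\emptyset}\frac{u_f}{(1-t)^{|f\cap A|}}\,g_{A\cup f}.
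\]
The edges that meet $A$ at least twice have total weight at most $|A|^2\gamma$. Hence
\begin{equation}\label{eq:ode}
g_A'=\frac1{1-t}\sum_{f:\,|f\cap A|=1}u_f\,(g_A-g_{A\cup f})+O(\gamma),
\end{equation}
with a constant depending only on $|A|$, $D$ and $\delta$.

Take any sequence of weighted hypergraphs with $\gamma\to0$. Let $x_j(t)$ be the upper limit along this sequence of $\sup_{|A|\le j}\sup_{s\le t}|g_A(s)-1|$, so that $x_j\le\delta^{-j}$. Suppose that $x_j(t_0)=0$ for all $j$, as is true for $t_0=0$. By \eqref{eq:ode} and Fatou's lemma, $x_j(t)\le\frac{2j}\delta\int_{t_0}^tx_{j+D}(s)\,ds$. Iterating $i$ times gives
\[
x_j(t)\le\frac{j(j+D)\cdots(j+(i-1)D)}{i!}\Big(\frac{2(t-t_0)}\delta\Big)^i\delta^{-j-iD}.
\]
This tends to $0$ as $i\to\infty$ if $t-t_0<\delta^{D+1}/(2D)$. Finitely many such steps cover $[0,1-\delta]$, so every $x_j$ vanishes there. Consequently, if $\gamma$ is small enough, then $|g_f(t)-1|\le\delta$ for all $f$ and $t$. The acceptance time of $f$ has density $u_fg_f(t)$ on $[0,1-\delta]$, and (a) follows.

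Consider the set of pairs $(f,t_f)$ of accepted edges and their times. We compare it with the Poisson process in which each $f$ has constant rate $u_f$ on $[0,1]$. The likelihood ratio is
\[
\prod_{f\text{ accepted}}(1-t_f)^{-|f|}\ \exp\Big(\sum_fu_f-\int_0^{1-\delta}\Lambda(t)\,dt\Big),
\]
where $\Lambda(t)$ is the total rate of the edges that can be accepted at time $t$. The mean of the integral is the expected number of accepted edges, which is at least $(1-2\delta)\sum_fu_f$. Also $\sum_fu_f\le\sum_f|f|u_f=|V|$. So the relative entropy is at most
\[
(1+\delta)|V|\int_0^1\log\frac1{1-t}\,dt+2\delta|V|=(1+\eta)|V|.
\]
Forgetting the times and the added edges does not increase relative entropy. What remains is the relative entropy of $F$ with respect to independent $\Poi(u_f)$ variables on the original edges. This equals $-\Ent(F)+\E\sum_{f\in F}\log(1/u_f)+\sum_fu_f$, which proves (c).
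\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Let $(W,M)$ be a profile of finite cost with $\E W=\alpha$. All terms in \eqref{eq:cost} are then finite. Let $\xi$ be the hidden labels on $[n]$, and let $\chi,z,\bar y$ be as in \eqref{eq:z}. Fix $\eta\in(0,1)$. We write $\err$ for any number with $\lim_{\eta\to0}\limsup_n|\err|=0$.

\smallskip\noindent\emph{Step 1: a fractional matching.}
Put
\[
Y_{S,a}=\frac1\Delta\sum_{e\supset S}\ \sum_{\theta:\,\theta_S=a}\bar y_{e,\theta}.
\]
Given $(\xi^S,\chi_S)$, the inner sums have mean $\chi_S(a)$, by \eqref{eq:balance}. Those for $e$ and $e'$ are conditionally independent when $e\cap e'=S$, which holds for all but a fraction $O(1/n)$ of the pairs. Their law is integrable and does not depend on $n$. Truncation and a variance bound therefore give $\E|Y_{S,a}-\chi_S(a)|\to0$.

Call $(e,\theta)$ \emph{retained} if $0<z_{e,\theta}\le\log n$ and if, for all $S\in e^{(r)}$,
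\[
|\chi_S|\le\log n\quad\text{and}\quad Y_{S,\theta_S}\le(1+\eta)\chi_S(\theta_S).
\]
We claim that
\begin{equation}\label{eq:ret}
\E\sum_\theta\bar y_\theta\,(1+|\log z_\theta|)\,\one\{([k],\theta)\text{ is not retained}\}\to0 .
\end{equation}
Since $\bar y_\theta|\log z_\theta|$ is a fixed integrable variable, it is enough to prove this without the logarithm. Dominated convergence handles the conditions involving $\log n$. By symmetry, the last condition contributes at most
\[
D\sum_a\E\big[Y_{S,a}\one\{Y_{S,a}>(1+\eta)\chi_S(a)\}\big]\le D(1+\eta^{-1})\sum_a\E|Y_{S,a}-\chi_S(a)|,
\]
which tends to $0$. This proves \eqref{eq:ret}.

Give each link $f$ over a retained pair $(e,\theta)$ the weight $u_f=z_{e,\theta}/((1+\eta)\Delta)$, and delete the other links. The total weight at a slot $(S,a,i)$ is at most $Y_{S,a}/((1+\eta)\chi_S(a))$, and it is $0$ if this ratio exceeds $1$. The total weight over a fixed $e$ is at most $|\cR|(\log n)^{D+1}/\Delta$. Two slots of the same $r$-set lie in no common link. So the total weight on any two slots is $O((\log n)^{D+1}/n)$. For large $n$, Lemma \ref{lem:greedy} therefore applies conditionally on $(\xi,\chi)$. Let $F$ be the resulting matching.

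The expected number of slots is $\kappa N$. By (a) and \eqref{eq:ret}, both $\E|F|$ and $\E\sum_fu_f$ equal $(\kappa/D+\err)N$, and
\[
\E\sum_{f\in F}\log\frac{u_f}p=N\Big(\frac1D\E\sum_\theta M_\theta\log\frac{z_\theta}\lambda+\err\Big).
\]
Moreover, $\Ent(\chi,F)\ge\Ent(\chi,F\mid\xi)=N\,\E\Ent(W)+\Ent(F\mid\xi,\chi)$. Hence (c) gives
\begin{equation}\label{eq:low}
\frac{\Ent(\chi,F)+\E|F|\log p}N\ge\E\Ent(W)-\frac1D\E\sum_\theta M_\theta\log\frac{z_\theta}\lambda-\frac{d\kappa}D+\err .
\end{equation}

\smallskip\noindent\emph{Step 2: a coloured hypergraph.}
Remove from $F$ all links that lie over the same $k$-set as another link of $F$, and call the result $F'$. By (b), $\E|F\setminus F'|=O(N(\log n)^{2D+2}/n)$. The set $F\setminus F'$ lies in a deterministic set of size $n^{O(1)}$, so its entropy is $o(N)$.

The matching $F'$ projects to a coloured hypergraph $\HH$. Its stars satisfy $\sigma_S\le\chi_S$ and
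\begin{equation}\label{eq:defect}
\E\sum_S|\chi_S-\sigma_S|=\kappa N-D\,\E|F'|=\err\cdot N .
\end{equation}
An $\N_0$-valued variable of mean $x$ has entropy at most $(1+x)\log(1+x)-x\log x$. This function is concave and tends to $0$ with $x$. So \eqref{eq:defect} gives $\Ent(\chi\mid\HH)=\err\cdot N$. Given $\chi$ and $\HH$, there are at most $\prod_{S,a}\chi_S(a)!$ possibilities for $F'$. Thus
\[
\Ent(\chi,F)\le\Ent(\HH)+N\,\E\sum_a\log\chi_{[r]}(a)!+\err\cdot N .
\]
Also $\E\log P(\HH)\ge\E|F|\log p-\lambda N/D-o(N)$. Combining these bounds with \eqref{eq:low} and \eqref{eq:cost}, we get
\begin{equation}\label{eq:gibbs}
\Ent(\HH)+\E\log P(\HH)\ge-N\,(\cE(W,M)+\err).
\end{equation}

\smallskip\noindent\emph{Step 3: the empirical star measure.}
The stars $\chi_S$ have law $\alpha$, and they are independent for disjoint sets. By a variance bound and dominated convergence, $\E\|\frac1N\sum_S\delta_{\chi_S}-\alpha\|\to0$. By \eqref{eq:defect} and the integrability of $|\chi_S|$,
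\[
\E\Big\|\cL(\HH)-\frac1N\sum_S\delta_{\chi_S}\Big\|\le\frac2N\sum_S\E\big[(1+|\chi_S|)\one_{\sigma_S\ne\chi_S}\big]=\err .
\]
So $q=\P(\|\cL(\HH)-\alpha\|<\eps)$ equals $1-\err$. Conditioning on whether this event occurs and applying Jensen's inequality, we find
\[
\Ent(\HH)+\E\log P(\HH)\le\log2+q\log Z_n(\alpha,\eps)+(1-q)C_0N .
\]
Compare this with \eqref{eq:gibbs}, and let $n\to\infty$ and then $\eta\to0$. The lower limit in the proposition is at least $-\cE(W,M)$. Optimizing over the profile completes the proof.
\end{proof}

\section{Large deviations of $r$-set rooted uniform hypergraphs}\label{se:proof}

Let $I$ be defined by the supremum in Theorem \ref{main}. The theorem follows from three propositions, in which $O$ denotes an open subset of $\cP(\GG)$.

\begin{prop}[Exponential tightness]\label{tight}
The sequence $U_r(H_n)$ is exponentially tight at speed $N$.
\end{prop}

\begin{prop}[Local bounds]\label{local}
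Let $\rho\in\cP(\GG)$.
\begin{enumerate}
\item[(a)] $\inf_{O\ni\rho}\limsup_n\frac1N\log\P(U_r(H_n)\in O)\le-I(\rho)$.
\item[(b)] If $\rho(\TT)=1$ and $O\ni\rho$, then for all sufficiently large $h$,
\[
\liminf_n\frac1N\log\P(U_r(H_n)\in O)\ge-J_h(\alpha_h(\rho)).
\]
\end{enumerate}
\end{prop}

\begin{prop}[Concentration]\label{conc}
Every $\rho\ne\nu_{d,\lambda}$ has a neighbourhood $O$ with $\limsup_n\frac1N\log\P(U_r(H_n)\in O)<0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{cor:as}]
By Proposition \ref{local}, the upper and lower local rates at each $\rho$ both equal $I(\rho)$. This gives the weak LDP \cite[Theorem 4.1.11]{DZ}. Proposition \ref{tight} turns it into the full LDP with a good rate function \cite[Lemma 1.2.18]{DZ}. Parts (a) and (b) also give $I(\rho)\le\liminf_hJ_h(\alpha_h(\rho))$ when $\rho(\TT)=1$, so the supremum is a limit.

By Proposition \ref{conc}, $I(\rho)>0$ for $\rho\ne\nu_{d,\lambda}$. A good rate function attains its infimum on every nonempty closed set. Applied to the whole space, this gives $I(\nu_{d,\lambda})=0$. Applied to the complement of $O$, it gives the inequality in the corollary. Almost sure convergence follows from the Borel--Cantelli lemma.
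\end{proof}

\subsection{Large degrees and short cycles}
Put $\psi(j)=j\log(1+j)$. Let $\cD_K$ be the set of $k$-uniform hypergraphs, on any $[n]$ with $n\ge k$, that satisfy $\sum_S\psi(\deg S)\le KN$.

\begin{lem}\label{lem:deg}
\begin{enumerate}
\item[(a)] $\lim_{K\to\infty}\limsup_n\frac1N\log\P(H_n\notin\cD_K)=-\infty$.
\item[(b)] For all $K,R$ and $\eps>0$ there is $\delta>0$ with the following property. If $H\in\cD_K$ and $B\subseteq[n]^{(r)}$ has at most $\delta N$ elements, then
\[
\sum_{S:\,\dist(S,B)\le R}(1+\deg S)\le\eps N .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Each $k$-set influences $D$ degrees. So Fact \ref{finner} gives
\[
\E\prod_Se^{\psi(\deg S)/(2D)}\le\Big(\sum_{j\ge0}\frac{(\Delta p)^j}{j!}(1+j)^{j/2}\Big)^{N/D}=e^{O(N)},
\]
and (a) follows from Markov's inequality. For $H\in\cD_K$ and every $L\ge1$,
\begin{equation}\label{eq:ui}
\sum_{S:\,\deg S>L}\deg S\le\frac{KN}{\log(1+L)} .
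\end{equation}
Hence $\sum_{S\in B}\deg S\le L|B|+KN/\log(1+L)$, which proves (b) for $R=0$. At most $|B|+d\sum_{S\in B}\deg S$ vertices lie within distance $1$ of $B$, so the general case follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tight}]
Fix $K,R,\eps$, and apply Lemma \ref{lem:deg}(b) to $B=\{S:\deg S>L\}$ with $L$ large. For every $H\in\cD_K$, all but $\eps N$ of the balls of radius $R$ contain only vertices of degree at most $L$. There are finitely many such balls up to isomorphism. So $\{U_r(H):H\in\cD_K\}$ is tight, and its closure is compact (compare \cite[Lemma 2.3]{BC}). Now use Lemma \ref{lem:deg}(a).
\end{proof}

\begin{lem}\label{lem:cycle}
Let $T_R$ be the number of $r$-sets $S$ for which $(G_r(H_n),S)_R$ is not a block tree. For all $R\ge1$ and $\eps>0$, we have $\frac1N\log\P(T_R>\eps N)\to-\infty$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:deg}(a), it suffices to bound $\P(T_R>\eps N,\ H_n\in\cD_K)$ for fixed $K$. Put $\ell=2R+1$, and take $\delta$ from Lemma \ref{lem:deg}(b) for the radius $R+\ell$. Choose $L$ so that, on $\cD_K$, at most $\delta N/2$ vertices have degree above $L$.

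On $\cD_K$ there are at most $KN$ hyperedges. Condition on their number being $m\le KN$, and add them one at a time in uniformly random order. Call a step \emph{closing} if the new hyperedge contains two $r$-sets that are already joined by a path of length at most $\ell$ whose vertices all have current degree at most $L$. At any time there are $O(N)$ such pairs, each contained in $O(\Delta/n)$ of the $k$-sets. So each step is closing with conditional probability at most $C/n$, for a constant $C$. The probability of more than $\delta N/(2D)$ closing steps is therefore at most $2^{KN}(C/n)^{\delta N/(2D)}$.

Suppose that $H_n\in\cD_K$ and that there are at most $\delta N/(2D)$ closing steps. Let $B$ consist of the vertices of degree above $L$ and the vertices of the blocks added in closing steps. Then $|B|\le\delta N$. Every cycle of length at most $\ell$ has a vertex in $B$, as one sees by considering its last block. By Lemma \ref{lem:ball}(a), every $S$ counted by $T_R$ is within distance $R+\ell$ of $B$. Hence $T_R\le\eps N$.
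\end{proof}

\subsection{The local bounds}

\begin{lem}\label{lem:canon}
Let $\alpha\in\cP(\N_0^{\Theta_h})$ have finite mean $\kappa$ and be supported on consistent stars. Then Propositions \ref{upper} and \ref{lower}, for $(\Theta_h,\cR_h)$, remain true with $\P(\|\cL_h(H_n)-\alpha\|<\eps)$ in place of $Z_n(\alpha,\eps)$.
\end{lem}

\begin{proof}
The probability is at most $Z_n(\alpha,\eps)$, which gives the upper bound.

For the lower bound, assume $J_h(\alpha)<\infty$, and let $0<\delta<\min\{1,\eps/2\}$. Let $\HH$ be any colouring of a hypergraph $H$ with $\|\cL(\HH)-\alpha\|<\delta$. Then $\sum_S\deg S\le(\kappa+1)N$. The set $B$ of vertices with inconsistent stars satisfies $\sum_{S\in B}(1+\deg S)<\delta N$. Relation \eqref{eq:s} holds in every block, and \eqref{eq:t} holds at every vertex outside $B$. Induction on $j$ therefore shows two things.
\begin{itemize}
\item $\HH$ is determined by $H$, by $B$, and by the colours at the vertices of $B$.
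\item $\HH$ agrees with the canonical colouring at every $S$ with $\dist(S,B)>h$.
\end{itemize}
If $H\in\cD_K$ and $\delta$ is small in terms of $K,h,\eps$, the second statement and Lemma \ref{lem:deg}(b) give $\|\cL_h(H)-\alpha\|<\eps$. Consequently
\[
Z_n(\alpha,\delta)\le|\Theta_h|^{(\kappa+1)N}\P(H_n\notin\cD_K)+|\Theta_h|^{\delta N}\sum_{i\le\delta N}\binom Ni\,\P(\|\cL_h(H_n)-\alpha\|<\eps).
\]
By Proposition \ref{lower}, the left side is at least $e^{-(J_h(\alpha)+o(1))N}$. Choose $K$, independently of $\delta$, so that the first term on the right is negligible in comparison. Then let $n\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
(a) Suppose that $\rho(\TT)<1$. For some $R$, the open and closed set of rooted graphs whose ball of radius $R$ is not a block tree has positive $\rho$-measure. Then (a) follows from Lemma \ref{lem:cycle}.

Now let $\rho(\TT)=1$. Fix $h$ and $K$, and put $\alpha=\alpha_h(\rho)$. Suppose that $H^i\in\cD_K$ and $U_r(H^i)\to\rho$. The laws of the balls of radius $h+1$ converge in total variation. By Lemma \ref{lem:ball}(b), $\cL_h(H^i)\to\alpha$ in total variation. By \eqref{eq:ui}, $\alpha$ then has finite mean, and the convergence holds in norm.

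Thus, if $\alpha$ has infinite mean, some neighbourhood of $\rho$ contains no $U_r(H)$ with $H\in\cD_K$. If $\alpha$ has finite mean, then for each $\eps>0$ there is $O\ni\rho$ with
\[
\P(U_r(H_n)\in O)\le\P(H_n\notin\cD_K)+\P(\|\cL_h(H_n)-\alpha\|<\eps).
\]
In both cases, Lemmas \ref{lem:deg}(a) and \ref{lem:canon} bound the left side of (a) by $-J_h(\alpha)$. Since $h$ is arbitrary, (a) follows.

(b) We may assume that the degree of the root has finite mean under $\rho$. Choose $R\ge1$ and $\eps>0$ so that $O$ contains every measure whose law of the ball of radius $R$ is within $5\eps$ of that of $\rho$, in total variation. Let $h\ge R$ be so large that $\alpha=\alpha_h(\rho)$ gives mass less than $\eps$ to $\{\Psi_{h,R}=\dagger\}$.

Suppose that $\|\cL_h(H_n)-\alpha\|<\eps$ and $T_R\le\eps N$. By Lemma \ref{lem:ball}(c), the law of the ball under $U_r(H_n)$ is within $3\eps$ of the image of $\cL_h(H_n)$ under $\Psi_{h,R}$. This image is within $\eps$ of the image of $\alpha$, which in turn is within $\eps$ of the law of the ball under $\rho$. Hence $U_r(H_n)\in O$. Lemmas \ref{lem:canon} and \ref{lem:cycle} now give (b).
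\end{proof}

\subsection{Concentration}

\begin{proof}[Proof of Proposition \ref{conc}]
We first recall why $\E U_r(H_n)\to\nu_{d,\lambda}$, as in \cite[Section 5.1]{AP}. Explore the line graph breadth-first from a fixed root. Suppose that boundedly many points of $[n]$ have been seen when we examine the $r$-set $S$. Among the uninspected $k$-sets containing $S$, only $O(\Delta/n)$ contain a point seen outside $S$. With probability $1-O(1/n)$ none of these is present. The others number $(1-o(1))\Delta$, so the number of them that are present is asymptotically $\Poi(\lambda)$. With probability $1-O(1/n)$ those present are pairwise disjoint outside $S$, and then each brings $d$ new vertices. So any fixed number of steps can be coupled with the exploration of $\nu_{d,\lambda}$, with failure probability $o(1)$. Balls under $\nu_{d,\lambda}$ are finite, and the convergence follows.

If $\rho\ne\nu_{d,\lambda}$, there is a set $A=\{(G,o):(G,o)_R\cong g\}$ with $\rho(A)<\nu_{d,\lambda}(A)$. Let $X$ count the $r$-sets $S$ such that $(G_r(H_n),S)\in A$ and all vertices within distance $R$ of $S$ have degree at most $L$. For $L$ large and $\eps>0$ small, we have $\E X\ge(\rho(A)+2\eps)N$ for all large $n$.

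Suppose that $S$ is counted, and ceases to be counted when one $k$-set $e$ is added or removed. Before the change, $S$ is joined to an element of $e^{(r)}$ by a path of length at most $R$ whose vertices have degree at most $L$. So the change alters $X$ by at most $C=D(1+dL)^R$. Reveal the $k$-sets one at a time. The increments of the Doob martingale of $X$ have the form $(\one_{e\in H_n}-p)c_e$, where $c_e$ is predictable and $|c_e|\le C$. For $0<s\le1/C$ this gives
\[
\E e^{-s(X-\E X)}\le\exp\Big(s^2C^2p\tbinom nk\Big)=e^{O(s^2N)} .
\]
Taking $s$ small, we get $\P(X\le\E X-\eps N)\le e^{-\Omega(N)}$. Since $X\le N\,U_r(H_n)(A)$, the set $O=\{\rho':\rho'(A)<\rho(A)+\eps\}$ has the required property.
\end{proof}

\section{Degree distributions of uniform hypergraphs}\label{se:deg}

In this section there is one colour, so a star is a degree and $w$ and $M$ are scalars. We put $q=\binom{k-1}{r-1}=rD/k$ and $c=1-1/q$, also when $r=1$. The use of Finner's inequality follows \cite{LZ}. The two test profiles below are modelled on the hub and clique constructions of \cite{LZ2}.

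\begin{lem}\label{lem:diff}
Let $\alpha$ have mean $\kappa\in(0,\infty)$, with $J^\circ(\alpha)<\infty$. Every profile with $\E W=\alpha$ and $\E M\log M<\infty$ satisfies
\begin{align}
\cE(W,M)-J^\circ(\alpha)&=\E\KL(W\|\alpha)-\E\phi_\kappa(w)+\tfrac1D\E\phi_\kappa(M)\label{eq:diff}\\
&\ge\E\big[\KL(W\|\alpha)-c\,\phi_\kappa(w)\big].\label{eq:diff2}
\end{align}
\end{lem}

\begin{proof}
Since $\E M=\kappa$, we have $\E\phi_\lambda(M)=\phi_\lambda(\kappa)+\E\phi_\kappa(M)$. Computing $\E\KL(W\|\Poi(\kappa))$ in two ways gives
\[
\E\KL(W\|\Poi(w))+\E\phi_\kappa(w)=\E\KL(W\|\alpha)+\KL(\alpha\|\Poi(\kappa)).
\]
These identities imply \eqref{eq:diff}.

A nonempty subset of $[k]$ lies in at most $q$ of the sets $S\in[k]^{(r)}$. By Fact \ref{finner}, $\E\prod_S(w_S/\kappa)^{1/q}\le1$. The log-sum inequality and \eqref{eq:balance} now give
\[
\E\phi_\kappa(M)=\E M\log\frac M\kappa\ge\frac1q\sum_{S\in[k]^{(r)}}\E M\log\frac{w_S}\kappa=\frac Dq\,\E\phi_\kappa(w),
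\]
and \eqref{eq:diff2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{degree}]
With one colour, $Z_n(\alpha,\eps)=\P(\|\cL_0(H_n)-\alpha\|<\eps)$. By \eqref{eq:ui}, the measures $\cL_0(H)$ with $H\in\cD_K$ form a tight family. Any weakly convergent sequence of them converges in norm, to a limit of finite mean. So Propositions \ref{upper} and \ref{lower} and Lemma \ref{lem:deg}(a) give the local bounds and exponential tightness, and hence the LDP with rate function $J_0$.

Let $r\ge2$. The constant profile shows that $J_0(\alpha)\le J^\circ(\alpha)$. We use the identity
\[
\sup_{s\in\R}\{sx-c\kappa(e^{s/c}-1)\}=c\,\phi_\kappa(x),\qquad x\ge0 .
\]
Suppose that \eqref{eq:crit} holds. For all $s$ we have $\KL(W\|\alpha)\ge sw-\log\sum_j\alpha(j)e^{sj}$. Hence $\KL(W\|\alpha)\ge c\phi_\kappa(w)$, and \eqref{eq:diff2} gives $J_0(\alpha)\ge J^\circ(\alpha)$.

Suppose that \eqref{eq:crit} fails at $s$. For some finite $L$, the sum $Q=\sum_{j\le L}\alpha(j)e^{sj}$ satisfies $\log Q>c\kappa(e^{s/c}-1)$. Let $\beta(j)=\alpha(j)e^{sj}\one_{j\le L}/Q$, and let $b$ be the mean of $\beta$. Then $\beta/\alpha$ is bounded, and
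\[
\KL(\beta\|\alpha)=sb-\log Q<c\,\phi_\kappa(b).
\]
Call a point $i$ a \emph{hub} if $\xi_{\{i\}}\le\eps$, and put $\pi_j=1-(1-\eps)^j$. For small $\eps$ define
\[
W=\begin{cases}\beta&\text{if $[r]$ contains a hub},\\ \dfrac{\alpha-\pi_r\beta}{1-\pi_r}&\text{otherwise},\end{cases}\qquad
M=\begin{cases}b&\text{if $[k]$ contains a hub},\\ \dfrac{\kappa-\pi_kb}{1-\pi_k}&\text{otherwise}.\end{cases}
\]
Both sides of \eqref{eq:balance} equal $b$ when $[r]$ contains a hub. Both are constant otherwise, and both have mean $\kappa$. So this is a profile, and $\E W=\alpha$. In the absence of hubs, $W/\alpha=1+O(\eps)$ uniformly, and $w$ and $M$ equal $\kappa+O(\eps)$. These cases contribute $O(\eps^2)$ to \eqref{eq:diff}. Since $k/D=r(1-c)$, we get
\[
\cE(W,M)-J^\circ(\alpha)=r\eps\,\big(\KL(\beta\|\alpha)-c\,\phi_\kappa(b)\big)+O(\eps^2).
\]
This is negative for small $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:det}]
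The zero of $I$ is $\nu_{d,\lambda}$, which determines $D$ and $\lambda$, and hence $J^\circ$. The degree of an $r$-set is the total weight at it divided by $d$. So by the contraction principle and the uniqueness of rate functions, $I$ also determines $J_0$.

Take $\alpha=\frac12(\delta_0+\delta_{2\kappa})$ with $\kappa\in\N$. Every profile with $\E W=\alpha$ has $w\le2\kappa$, so $\E\phi_\kappa(w)=\E w\log(w/\kappa)\le\kappa\log2$. By \eqref{eq:diff2},
\[
0\le J^\circ(\alpha)-J_0(\alpha)\le c\kappa\log2 .
\]
If $r\ge2$, let $A=\{i:\xi_{\{i\}}\le2^{-1/r}\}$. Put $W=\delta_{2\kappa}$ if $[r]\subseteq A$ and $W=\delta_0$ otherwise, and put $M=2^{k/r}\kappa\one_{[k]\subseteq A}$. This is a profile, and \eqref{eq:diff} gives $J^\circ(\alpha)-J_0(\alpha)\ge(c\kappa-1)\log2$. Thus, for every $r$,
\[
c=\lim_{\kappa\to\infty}\frac{J^\circ(\alpha)-J_0(\alpha)}{\kappa\log2}.
\]
So $I$ determines $k/r=D(1-c)$. For a fixed ratio $k/r>1$, the number $\binom kr$ is strictly increasing in $r$. Hence $D$ and $k/r$ determine $k$ and $r$.
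\end{proof}

\section{Spectral measures of uniform hypergraphs}\label{se:spec}

\begin{proof}[Proof of Theorem \ref{spec}]
The unimodular laws form a closed set that contains every $U_r(H)$. So $I$ is infinite outside this set, and the LDP of Theorem \ref{main} holds on it \cite[Lemma 4.1.5]{DZ}. Replacing every weight by $1$ is a continuous operation on $\GG$. It preserves unimodularity and fixes block trees. Let $A_n'$ be the adjacency matrix of the unweighted version of $G_r(H_n)$. By Fact \ref{fact:spec} and the contraction principle, the empirical spectral measure of $A_n'$ satisfies the LDP with the stated good rate function.

The row of $A^{w_r}_{H_n}-A_n'$ indexed by $S$ vanishes whenever $(G_r(H_n),S)_1$ is a block tree. So this difference has rank at most $T_1$. By interlacing, the two spectral distribution functions differ by at most $T_1/N$ at every point. By Lemma \ref{lem:cycle}, the two empirical spectral measures are exponentially equivalent in the L\'evy metric. They therefore satisfy the same LDP \cite[Theorem 4.2.13]{DZ}.

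Finally, the infimum that defines the rate function is attained when it is finite, because $I$ is good. So it vanishes only at $\mu_{\nu_{d,\lambda}}$.
\end{proof}

\end{document}
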